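\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{problem}{Problem}

\newcommand\R{\mathbb{R}}
\newcommand\U{\mathcal{U}}
\newcommand\D{\mathcal{D}}
\newcommand\sca[2]{\langle #1, #2 \rangle}

\title{\LARGE \bf A short proof of the thrust structure for planetary landing with control and state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns powered descent in a uniform gravity field without atmosphere, under throttle bounds, a thrust pointing constraint and a glide-slope constraint, with a locally Lipschitz final cost. Leparoux, H\'eriss\'e and Jean proved that the optimal control has the Max-Min-Max or the Max-Singular-Max form. We give a shorter proof, by showing that for every multiplier of the maximum principle the switching function is convex after a change of time. The convexity comes from one integration by parts, which compares the trajectory with the free-fall arc joining two of its points. The proof needs no formula for the thrust direction and no local analysis of the contacts with the state constraint.
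\end{abstract}

\section{Introduction}

During the last phase of a planetary landing, a vehicle brakes with its engine until it reaches the ground. Knowing in advance how the throttle varies along an optimal descent is useful for guidance, since the search for the throttle can then often be reduced to the search for a few switching times. The usual model for this phase is
\begin{equation}\label{eq:dyn}
\begin{cases}
\dot r = v,\\
\dot v = \frac{T}{m}u-g,\\
\dot m = -q\|u\|.
\end{cases}
\end{equation}
Here $r=(x,y,z)$, $v$ and $m$ are the position, velocity and mass, and $u\in\R^3$ is the control. The constants are the maximal thrust $T>0$, the maximal flow rate $q\geq 0$, and $g=g_0e_z$, where $g_0>0$ and $e_z=(0,0,1)$.

Without pointing and state constraints, the form of the optimal throttle is classical. The one-dimensional minimum-fuel problem was solved in \cite{Meditch}, and the Max-Min-Max form in higher dimension appears in \cite{Leitmann,Lawden,Topcu,Lu}. The reason for this form is that the adjoint vector of the velocity, Lawden's primer vector, is an affine function of time, and that the switching function varies in the same direction as its norm. Glide-slope and pointing constraints were handled numerically in \cite{AP,ACB}. With a glide-slope constraint the classical argument no longer applies, because the second derivative of the primer vector is a measure carried by the contact times.

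Leparoux, H\'eriss\'e and Jean overcame this difficulty. Their theorem was announced in \cite{CDC} and proved in \cite{LHJ}, which contains the only proof we know. The purpose of the present paper is to simplify that proof. We state the theorem below. Problem~\ref{pb}, its multipliers and the switching function $\Psi$ are defined in Sections~\ref{se:problem} and~\ref{se:control}.

\begin{theorem}[{\cite[Theorem 1.1]{LHJ}}]\label{th:main}
Take an optimal trajectory of Problem~\ref{pb} on $[0,t_f]$ and any associated multiplier, with switching function $\Psi$. There are times $0\leq t_1\leq t_2\leq t_f$ such that $\|u\|=u_{max}$ a.e.\ on $[0,t_1)\cup(t_2,t_f]$ and one of the following holds:
\begin{itemize}
\item $\|u\|=u_{min}$ a.e.\ on $[t_1,t_2]$ (Max-Min-Max form);
\item $\Psi=0$ on $[t_1,t_2]$, that is, this arc is singular (Max-Singular-Max form).
\end{itemize}
\end{theorem}

\begin{rem}
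Any of the three arcs may have zero length.
\end{rem}

The proof in \cite{LHJ} computes the optimal thrust direction $d(t)$ from the Karush--Kuhn--Tucker conditions, and shows that $m\dot\Psi$ is nondecreasing by following the variations of $d$. It distinguishes whether the pointing constraint is saturated, establishes a sign condition on $d$ at each contact time, and estimates the contribution of the measure near that time. The times at which $d$ may be discontinuous require a further argument.

We keep the monotonicity of $m\dot\Psi$ as the intermediate goal. It is due to \cite[Proposition 3.2]{LHJ}, and it says that the support function of the admissible directions, evaluated at the primer vector, is convex in time. Our contribution is the proof of this convexity. The free-fall arc joining two points of the glide-slope cone runs through the interior of the cone. Testing the adjoint equation against the difference between this arc and the trajectory gives an identity whose two sides have opposite signs wherever convexity would fail. This one identity replaces all the steps listed above. The role of gravity was already visible, at a single contact time, in \cite[Lemma 3.6]{LHJ}. The only result we use without proof is the maximum principle.

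Section~\ref{se:problem} describes the problem and the necessary conditions. Section~\ref{se:results} proves Theorem~\ref{th:main} and records a consequence of the proof for singular arcs.

\section{Problem statement}\label{se:problem}

\subsection{Formulation}

Fix throttle bounds $0\leq u_{min}\leq u_{max}$, angles $\theta,\gamma\in[0,\frac{\pi}{2})$, and initial and empty masses $m_0>m_e>0$. Write $X=(r,v,m)$ for the state. The constraints are described by two objects.
\begin{itemize}
\item The throttle bounds and the pointing constraint define the control set
\[
\U=\{\alpha d : u_{min}\leq\alpha\leq u_{max},\ d\in\D\},
\]
where $\D=\{d\in\R^3:\|d\|=1,\ \sca{e_z}{d}\geq\cos\theta\}$.
\item The glide-slope cone is $\{h\geq 0\}$, where $h$ is the concave function
\[
h(r)=z-\tan(\gamma)\,\|(x,y)\|.
\]
\end{itemize}
The cost $\ell$ is any locally Lipschitz function. The final time $t_f$ may be fixed or free.

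\begin{problem}\label{pb}
Minimize $\ell(t_f,X(t_f))$ over the solutions of \eqref{eq:dyn}, with $u$ measurable, that satisfy
\[
\begin{cases}
X(0)=(r_0,v_0,m_0),\qquad z(t_f)=v_z(t_f)=0,\\
u(t)\in\U \quad\text{for a.e. } t\in[0,t_f],\\
h(r(t))\geq 0 \quad\text{for all } t\in[0,t_f],\\
m(t)>m_e \quad\text{for all } t\in[0,t_f).
\end{cases}
\]
\end{problem}

\begin{rem}\label{re:mass}
As in \cite[Remark 2.1]{LHJ}, the last condition is not a true state constraint: it may be replaced by the endpoint condition $m(t_f)\geq m_e$. Indeed, suppose that $m(t_f)\geq m_e\geq m(t)$ with $t<t_f$. Then $q>0$ and $m$ is constant on $[t,t_f]$, so $u=0$ a.e.\ there. This gives $z(t)=-g_0(t_f-t)^2/2<0$, which contradicts $h(r(t))\geq 0$.
\end{rem}

\subsection{Optimality conditions}

Let $(X,u)$ be an optimal solution. It remains optimal when the final time is frozen at $t_f$. We apply the maximum principle with state constraints \cite[Theorem 9.3.1]{Vinter}. Its hypotheses hold because $\U$ is compact, the dynamics are smooth in $X$ for $m>0$, the endpoint constraints are closed by Remark~\ref{re:mass}, and $\ell$ and $h$ are locally Lipschitz.

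It provides an absolutely continuous function $P=(p_r,p_v,p_m)$ with values in $\R^3\times\R^3\times\R$, a finite nonnegative Borel measure $\mu$ on $[0,t_f]$, and a bounded Borel function $n:[0,t_f]\to\R^3$, with the following properties.
\begin{enumerate}
\item (Complementarity.) For $\mu$-a.e.\ $t$, we have $h(r(t))=0$ and $n(t)$ is a supergradient of $h$ at $r(t)$. Hence
\begin{equation}\label{eq:normal}
\sca{n(t)}{\xi-r(t)}\geq h(\xi)\qquad\text{for all }\xi\in\R^3 .
\end{equation}
\item (Adjoint equations.) The vector $p_r$ is constant and, for a.e.\ $t$,
\begin{equation}\label{eq:adj}
\dot p_v(t)=-p_r+\int_{[0,t)}n(s)\,\mu(ds),\qquad
\dot p_m(t)=\frac{T}{m(t)^2}\sca{p_v(t)}{u(t)}.
\end{equation}
\item (Maximization.) For a.e.\ $t$, the control $u(t)$ maximizes over $\U$ the function
\begin{equation}\label{eq:max}
w\mapsto \frac{T}{m(t)}\sca{p_v(t)}{w}-q\,p_m(t)\|w\|.
\end{equation}
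\end{enumerate}
We call \emph{multiplier} any triple $(P,\mu,n)$ with these three properties. Where $h$ is differentiable we have $n=\nabla h(r)$, as in \cite[Section 2.2]{LHJ}. The formulation \eqref{eq:normal} also covers the vertex of the cone.

\begin{rem}
The maximum principle also gives nontriviality and transversality conditions, which we do not use. As in \cite{LHJ}, the word ``singular'' refers to the chosen multiplier. Since the final point lies on the boundary of the cone, there is always a degenerate multiplier, with $P=0$ and $\mu$ a Dirac mass at $t_f$, for which the whole trajectory is singular. This is why Theorem~\ref{th:main} is stated for every multiplier.
\end{rem}

\section{General results}\label{se:results}

Throughout this section, an optimal trajectory and a multiplier are fixed.

\subsection{The optimal throttle}\label{se:control}

Let $S(p)=\max_{d\in\D}\sca{p}{d}$ be the support function of $\D$. It is convex and Lipschitz on $\R^3$. Set
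\[
\sigma(t)=S(p_v(t)),\qquad \Psi(t)=\frac{T}{m(t)}\,\sigma(t)-q\,p_m(t).
\]
The function $\Psi$ is the \emph{switching function} of \cite{LHJ}. By \eqref{eq:dyn} and \eqref{eq:adj}, both $\sigma$ and $\Psi$ are Lipschitz.

\begin{lem}\label{le:control}
For a.e.\ $t\in[0,t_f]$, we have $\|u\|=u_{max}$ if $\Psi>0$ and $\|u\|=u_{min}$ if $\Psi<0$, and
\begin{equation}\label{eq:basic}
\sca{p_v}{u}=\|u\|\,\sigma,\qquad \dot\Psi=\frac{T}{m}\,\dot\sigma .
\end{equation}
\end{lem}

\begin{proof}
Among the $w\in\U$ of given norm $\alpha$, the largest value of \eqref{eq:max} is $\alpha\Psi$, and it is attained exactly when $\sca{p_v}{w}=\alpha\sigma$. This gives the values of $\|u\|$ and the first identity. The second follows from the first:
\[
\dot\Psi=\frac{T}{m}\dot\sigma+\frac{Tq}{m^2}\|u\|\sigma-\frac{Tq}{m^2}\sca{p_v}{u}=\frac{T}{m}\dot\sigma. \qedhere
\]
\end{proof}

\subsection{Convexity of $\Psi$ after a change of time}

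\begin{prop}\label{pr:convex}
The function $\sigma$ is convex on $[0,t_f]$.
\end{prop}

The proposition rests on the next lemma. By the \emph{chord} of a scalar or vector function $f$ on $[a,b]$ we mean the affine function $\widehat f$ that agrees with $f$ at $a$ and $b$.

\begin{lem}\label{le:key}
Let $0\leq a<b\leq t_f$, and suppose that $\sigma\geq\widehat\sigma$ on $[a,b]$. Then $\mu((a,b))=0$, and $p_v$ is affine on $[a,b]$.
\end{lem}

\begin{proof}
We compare $p_v$ with its chord, and $r$ with the free-fall arc from $r(a)$ to $r(b)$,
\[
\rho(t)=\widehat r(t)+\tfrac12(t-a)(b-t)\,g .
\]
Put $\eta=p_v-\widehat{p}_v$ and $\delta=\rho-r$. Both vanish at $a$ and $b$. By \eqref{eq:dyn} and \eqref{eq:adj}, there is a constant vector $c$ such that, a.e.\ on $(a,b)$,
\[
\ddot\delta=-\frac{T}{m}u,\qquad \dot\eta(t)=c+\int_{(a,t)}n(s)\,\mu(ds).
\]
An integration by parts, followed by Fubini's theorem, gives
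\begin{equation}\label{eq:green}
\int_a^b\frac{T}{m}\sca{\eta}{u}\,dt
=\int_a^b\sca{\dot\eta}{\dot\delta}\,dt
=-\int_{(a,b)}\sca{n(s)}{\delta(s)}\,\mu(ds).
\end{equation}
We now determine the signs of the integrands on the left and on the right.

Since $S$ is convex, $S(\widehat{p}_v)\leq\widehat\sigma\leq\sigma$ on $[a,b]$. By the definition of $S$ and \eqref{eq:basic}, we have a.e.
\[
\sca{\widehat{p}_v}{u}\leq\|u\|\,S(\widehat{p}_v)\leq\|u\|\,\sigma=\sca{p_v}{u},
\]
that is, $\sca{\eta}{u}\geq 0$.

Since $h$ is concave, $h(\widehat r\,)\geq 0$ on $[a,b]$. By \eqref{eq:normal} with $\xi=\rho(s)$, we have for $\mu$-a.e.\ $s\in(a,b)$
\[
\sca{n(s)}{\delta(s)}\geq h(\rho(s))=h(\widehat r(s))+\tfrac12(s-a)(b-s)\,g_0>0 .
\]

These signs are compatible with \eqref{eq:green} only if $\mu((a,b))=0$. Then $\dot\eta=c$, so $p_v$ is affine on $[a,b]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:convex}]
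Otherwise the continuous function $\sigma$ exceeds one of its chords somewhere. Let $(a,b)$ be a connected component of the open set where it does so. Then $\sigma>\widehat\sigma$ on $(a,b)$, where $\widehat\sigma$ is the chord on $[a,b]$. By Lemma~\ref{le:key}, $p_v$ is affine on $[a,b]$. Hence $\sigma=S\circ p_v$ is convex on $[a,b]$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\tau=\int_0^t T/m(s)\,ds$ as a new time variable. This change of time is increasing and bi-Lipschitz. By \eqref{eq:basic} we have $d\Psi/d\tau=\dot\sigma(t(\tau))$ a.e., and this is nondecreasing by Proposition~\ref{pr:convex}. Thus $\Psi$ is a continuous convex function of $\tau$.

If $\Psi>0$ everywhere, take $t_1=t_2=0$. Otherwise, by convexity, the set $\{\Psi\leq 0\}$ is a closed interval $[t_1,t_2]$. A nonpositive convex function on an interval that vanishes at an interior point vanishes identically. So either $\Psi<0$ on $(t_1,t_2)$ or $\Psi=0$ on $[t_1,t_2]$. Lemma~\ref{le:control} completes the proof.
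\end{proof}

\begin{rem}
The proof uses little about the constraints. It applies to every solution of \eqref{eq:dyn} that satisfies the constraints and has a multiplier, whenever $\D$ is a nonempty compact subset of the unit sphere and $h:\R^3\to\R$ is concave and strictly increasing in $z$. Indeed, these properties of $h$ give $h(\rho)>h(\widehat r\,)\geq 0$ on $(a,b)$, which is all that Lemma~\ref{le:key} requires. For example, the glide-slope cone may be replaced by an inverted convex pyramid.
\end{rem}

\subsection{A consequence for singular trajectories}

Lemma~\ref{le:key} also shows that the measure $\mu$ vanishes inside a singular arc. This was obtained in \cite[Lemma 3.7]{LHJ} for intervals that avoid the times at which $p_v$ is a nonpositive multiple of $e_z$. That restriction is not needed.

\begin{coro}
If $\Psi=0$ on $[a,b]$, with $a<b$, then $\mu((a,b))=0$ and $p_v$ is affine on $[a,b]$.
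\end{coro}

\begin{proof}
By \eqref{eq:basic}, $\sigma$ is constant on $[a,b]$. It therefore equals its chord, and Lemma~\ref{le:key} applies.
\end{proof}

\end{document}
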